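\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\mathrm{cost}}

\title{Hedged Alpha Spending: Online versus Offline Testing in Finite Models, Optimality Results, and Application to Public Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The users of a quality preserving database (QPD) state the power they need, and each must be answered before the next request is known. We ask how much is lost relative to the best procedure that knows all requests in advance. We consider a dominated model whose null hypotheses are subsets of a fixed set of $N$ parameter values, and requests chosen independently of the data. The number of tests and their dependence are arbitrary. We give an online procedure with Family-Wise Error Rate at most $\alpha$ that delivers every requested power whenever some offline procedure does so at level $\alpha/(4\log(2N)\log(2/\alpha))$. In the worst case this factor is optimal up to a constant. Versions for continuous models, mFDR and FDR hold under additional conditions.

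We then construct a QPD for requested powers of at least $1/2$ and $\alpha\le1/16$. Any group of users that could serve itself with $n$ samples pays for $O(n\log\log(16Nn))$ samples, whatever the others request. A factor of order $\log\log N$ cannot be avoided. For one-sided z-tests with known covariance, the factor tends to one for groups of sufficiently large Gaussian width.
\end{abstract}

\section{Introduction}

A public database is examined by many researchers over many years. Their tests use the same observations, and each must be decided before later hypotheses have been formulated. Let $R$ be the number of rejections and $V$ the number of false ones. The usual measures of the accumulated error are
\[
FWER=P(V>0),\qquad FDR=E\frac{V}{\max(R,1)},\qquad mFDR_\eta=\frac{E(V)}{E(R)+\eta}.
\]
Foster and Stine~\cite{fs} showed how to control the last of these along a stream of tests. Aharoni and Rosset~\cite{ar} generalized their method and applied it to the Quality Preserving Database (QPD) of~\cite{anr}. A QPD user specifies a hypothesis, an effect size and a power. The manager supplies that power, and charges the user for the samples needed to keep the error under control.

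Two basic questions remain after that work. Its optimality theorem concerns the reward of a single test, and leaves the allocation of wealth over time to the user. How close can the whole sequence of tests come to the best procedure designed with knowledge of all the requests? Also, researchers can always form a consortium and collect their own data. Can costs be assigned so that no consortium gains much by leaving?

Later work has produced online rules for FDR~\cite{jm} and FWER~\cite{tr}, and a closure principle that describes all online FWER procedures but does not select among them~\cite{fbb}. Comparisons with an oracle have been made in normal means models~\cite{ca} and in terms of regret~\cite{ao,hao}. Optimal offline procedures solve large linear programs that involve all the hypotheses at once~\cite{rhpa}. On the cost side, the Everlasting Database~\cite{wfrs} charges $O(\tau^{-2}\log M)$ for estimating $M$ non-adaptively chosen bounded means to a common accuracy $\tau$, and remains valid under adaptive use. This price is optimal for the hardest list of $M$ queries, but need not be for the list actually submitted. We know of no earlier guarantee that compares an online procedure, list by list, with every offline procedure in a general model.

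In this paper we give such a guarantee. We assume that the model is dominated, that all null hypotheses are subsets of a known set of $N$ parameter values, and that the requests do not depend on the data. Our main result, Theorem~\ref{thm_main}, is that any powers attainable offline with FWER $\alpha/\Gamma$ are attainable online with FWER $\alpha$, where
\begin{equation}
\Gamma=\Gamma(N,\alpha)=4\log(2N)\log(2/\alpha).
\label{eq_gamma}
\end{equation}
The factor does not depend on the number of tests, their dependence, the alternatives or the sample space. Theorem~\ref{thm_level_lower} shows that its order is optimal in the worst case. The result is informative when the number of tests is much larger than $\log N$. With $m$ freely varying hypotheses $N$ is about $2^m$, and the factor is then no better than Bonferroni's.

The same analysis bounds the costs of a QPD. For powers of at least $1/2$ and $\alpha\le1/16$, every consortium pays at most a doubly logarithmic multiple of what its own optimal design would cost (Theorem~\ref{thm_qpd}). This multiple cannot be made constant: there are lists that need one sample offline and order $\log\log N$ samples online (Theorem~\ref{thm_sample_lower}). For freely varying one-sided z-tests with known covariance, we show separately that the multiple tends to one for consortia of sufficiently large Gaussian width (Theorem~\ref{thm_gauss}).

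Our procedure keeps one account for each parameter value, as in the partitioning principle~\cite{fst}. Its exponential potential and the pattern of our first lower bound come from online mixed packing and covering~\cite{abfp}. Its updates are entropic projections, which were used for online covering in~\cite{bgmn}. Applied directly, the bound of~\cite{abfp} would depend on the size of the sample space and the range of the likelihoods. Our contributions are the reduction of arbitrary offline testing procedures to this form, a guarantee free of those quantities, its version for subsets of requests, and the separation in sample size.

Section~\ref{sec_setting} defines the problem. Section~\ref{sec_proc} presents the procedure, its optimality and its extensions. Section~\ref{sec_qpd} treats the QPD. The longer technical arguments are in the appendix.

\section{Requests and Offline Procedures}
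\label{sec_setting}

\subsection{Notation and Assumptions}

The data $X$ has law $P_\theta$ for an unknown $\theta\in\Theta$. We write $E_\theta f$ for $E_\theta f(X)$. Logarithms are natural unless a base is shown.

\begin{definition}
The $j$'th {\em request} consists of a nonempty null hypothesis $H_j\subset\Theta$, a set of alternatives $K_j\subset\Theta$, and a required power $\pi_j:K_j\to[0,1]$. A decision $R_j\in\{0,1\}$ {\em meets} the request if $P_\theta(R_j=1)\ge\pi_j(\theta)$ for all $\theta\in K_j$.
\end{definition}

Let $R(t)=\sum_{j\le t}R_j$, and let $V(t)$ be the same sum over those $j$ with $\theta\in H_j$. Error control is always in the strong sense, that is, for every $\theta\in\Theta$.

An {\em offline} procedure computes its decisions from $X$, independent randomization and the entire list of requests. An {\em online} procedure may use only the first $j$ requests when computing $R_j$.

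\begin{definition}
A finite list is {\em $\alpha^*$-feasible} if some offline procedure meets all of its requests with FWER at most $\alpha^*$.
\end{definition}

The offline procedure may exploit the dependence between tests and the logical relations between hypotheses. It may be stepwise, randomized or non-monotone.

\begin{assumption}
(i) The list of requests is fixed independently of the data and of the procedure's randomization. (ii) Every $P_\theta$ is absolutely continuous with respect to one probability measure $\nu$. (iii) Every $H_j$ is a subset of a known set $\Theta_0$ with $N<\infty$ elements.
\label{ass}
\end{assumption}

\subsection{Alpha Spending and Greedy Spending}

Alpha Spending bounds the sum of the levels of the individual tests. On an $\alpha^*$-feasible list of length $m$, it may need a total of $m\alpha^*$.

A natural improvement uses the exact joint distribution, and serves each request by the test that adds the least to the FWER. This can fail just as badly, even when $N=1$. Let the null law give mass $2\gamma$ to a point $x_0$ and mass $\gamma$ to each of $x_1,\ldots,x_m$. Let request $j$ ask for power $1/2$ against the uniform law on $\{x_0,x_j\}$. The greedy rule rejects at $x_j$ and reaches FWER $m\gamma$. Rejecting at $x_0$ meets all the requests with FWER $2\gamma$. A good procedure must therefore put some weight on rejection regions that are not the cheapest, since they may serve later requests too.

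\section{Hedged Alpha Spending Procedure}
\label{sec_proc}

\subsection{Definition}

Fix $0<\alpha<1$, and put $\delta=\alpha/2$ and $a=2\log(2N)/\alpha$. The state of the procedure is a family $y=(y_\theta)_{\theta\in\Theta_0}$ of measurable functions from the sample space to $[\delta,1]$. We think of $y_\theta(x)$ as the probability of ruling out $\theta$ when $X=x$. The weight of $\theta$ and the potential of the state are
\[
c_\theta(y)=\frac1N\exp\big(a(E_\theta y_\theta-\delta)\big),\qquad \Phi(y)=\sum_{\theta\in\Theta_0}c_\theta(y).
\]
A family $z=(z_\theta)_{\theta\in\Theta_0}$ of $[0,1]$-valued functions {\em covers} request $j$ if
\[
E_{\theta'}\Big[\min_{\theta\in H_j}z_\theta\Big]\ge\pi_j(\theta')\quad\mbox{for all }\theta'\in K_j .
\]

\begin{definition}
A state $y'$ is a {\em hedged update} of $y$ for a request if $y'\ge y$, $y'$ covers the request, and every $z$ that covers the request satisfies
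\begin{equation}
\Phi(y')-\Phi(y)\le a\sum_{\theta\in\Theta_0}c_\theta(y')\,E_\theta\Big[z_\theta\log\frac{y'_\theta}{y_\theta}\Big].
\label{eq_hedge}
\end{equation}
\end{definition}

Inequality~(\ref{eq_hedge}) requires the potential spent to be matched by progress toward every way of meeting the request.

A hedged update always exists. The covering families form a nonempty convex set, because a minimum is concave. This set is closed in $L^2(\nu)$ by bounded convergence, and increasing $z$ preserves membership. Existence then follows from Lemma~\ref{lem_exist}, with the variables $r$ fixed at zero. The update obtained there is the projection of $y$ on this set in a weighted relative entropy.

\begin{definition}
{\em Hedged Alpha Spending} draws one uniform variable $U$ on $[0,1]$ and starts from $y^0_\theta\equiv\delta$. At request $j$ it computes, without consulting $X$ or $U$, a hedged update $y^j$ of $y^{j-1}$. If $\Phi(y^j)>2$, it halts and makes no further rejections. Otherwise it serves the request, and rejects $H_j$ exactly when
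\[
U<\min_{\theta\in H_j}y^j_\theta(X).
\]
\end{definition}

Write $\Phi_j=\Phi(y^j)$, so that $\Phi_0=1$. The following proposition bounds the potential used by any subset of the requests. It assumes nothing about the feasibility of the others.

\begin{proposition}
Given Assumption~\ref{ass}, suppose $y^1,\ldots,y^t$ have been computed and the requests in $S\subset\{1,\ldots,t\}$ form an $\alpha^*$-feasible list. Then
\[
\sum_{j\in S}(\Phi_j-\Phi_{j-1})\le\frac{\Gamma(N,\alpha)\,\alpha^*}{2\alpha}\,\Phi_t .
\]
\label{prop_subset}
\end{proposition}
\begin{proof}
Take an offline procedure that meets $S$ with FWER at most $\alpha^*$. Let $z_\theta(x)$ be the probability, over its randomization, that on data $x$ it rejects some $H_j$ with $j\in S$ and $\theta\in H_j$. Then $E_\theta z_\theta\le\alpha^*$. For $j\in S$, the quantity $\min_{\theta\in H_j}z_\theta(x)$ is at least the probability that it rejects $H_j$ on data $x$. Hence the single family $z$ covers every request in $S$.

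Sum~(\ref{eq_hedge}) over $S$. The weights do not decrease with time, and all the logarithms are nonnegative. Therefore
\[
\sum_{j\in S}(\Phi_j-\Phi_{j-1})
\le a\sum_\theta c_\theta(y^t)\,E_\theta\Big[z_\theta\sum_{j\le t}\log\frac{y_\theta^j}{y_\theta^{j-1}}\Big]
\le a\,\alpha^*\log(1/\delta)\,\Phi_t .
\]
Finally, $a\log(1/\delta)=\Gamma/(2\alpha)$.
\end{proof}

\begin{theorem}
Given Assumption~\ref{ass}, Hedged Alpha Spending controls the FWER at level $\alpha$ on every finite or infinite list, and meets every request it serves. If the first $t$ requests are $\alpha/\Gamma(N,\alpha)$-feasible, it serves all of them.
\label{thm_main}
\end{theorem}
\begin{proof}
A served request is met because $y^j$ covers it. If request $t$ is served, then $c_\theta(y^t)\le2$, and so $E_\theta y^t_\theta\le\delta+\log(2N)/a=\alpha$. Under $\theta\in\Theta_0$, a false rejection up to time $t$ implies $U<y^t_\theta(X)$, which has probability at most $\alpha$. Letting $t$ increase gives FWER control. Under $\theta\notin\Theta_0$ no null hypothesis is true.

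Now suppose the first $t$ requests are $\alpha/\Gamma$-feasible and request $j\le t$ is reached. Proposition~\ref{prop_subset} with $S=\{1,\ldots,j\}$ gives $\Phi_j-1\le\Phi_j/2$. Thus $\Phi_j\le2$, and the request is served.
\end{proof}

\subsection{Optimality of the Factor}

Both logarithms in~(\ref{eq_gamma}) are needed, and they multiply. The construction adapts the halving argument of~\cite{abfp} and uses requests with small powers. Theorem~\ref{thm_sample_lower} gives a lower bound for power $0.9$.

\begin{theorem}
Let $N=2^h$ with $h\ge1$, and let $\alpha<1/8$. There is a finite model with $|\Theta_0|=N$ in which every online procedure that controls the FWER at level $\alpha$ fails to meet a request on some $\alpha^*$-feasible list, where
\[
\alpha^*=\frac{14\,\alpha}{\log_2N\,\log_2(1/\alpha)} .
\]
\label{thm_level_lower}
\end{theorem}
\begin{proof}
Let $\lambda\ge2$ be the largest integer with $\lambda2^{-\lambda-2}>\alpha$, and put $D=2^\lambda$. Maximality gives $1/D\le8\alpha/(\lambda+1)$ and $\lambda+1\ge\frac35(\lambda+3)\ge\frac35\log_2(1/\alpha)$. Hence $1/(hD)\le\alpha^*$.

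The sample space consists of $2h$ disjoint blocks $B_{i,b}$ of $D$ points each, for $i\le h$ and $b\in\{0,1\}$. Let $\Theta_0=\{0,1\}^h$, with $P_\theta$ uniform on $\bigcup_iB_{i,\theta_i}$. Add one alternative parameter value for the uniform law on each nonempty subset of the sample space.

Given a procedure, we build the list in $h$ stages. Stage $i$ uses the null hypothesis $\{\theta\in\Theta_0:\theta_l=b_l\mbox{ for }l<i\}$, where the bits $b_l$ were chosen earlier. It starts with $A=B_{i,0}\cup B_{i,1}$ and has $\lambda$ rounds. Each round requests power $1/|A|$ against the uniform law on $A$. Let $\phi(x)$ be the probability that the procedure rejects in this round when $X=x$. From the part of $A$ in each of the two blocks, remove the half with the largest values of $\phi$. If the request is met, then $\sum_{x\in A}\phi(x)\ge1$ before the removal, so the removed values sum to at least $1/2$. At the end of the stage, let $b_i$ indicate the block with the larger total of removed values.

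Suppose all requests are met. The total for $B_{i,b_i}$ is then at least $\lambda/4$. Under $\theta=(b_1,\ldots,b_h)$ all the nulls are true. Given $X=x$, the probability of some rejection is at least the value of $\phi(x)$ in the round that removed $x$. The FWER is thus at least $h(\lambda/4)/(hD)>\alpha$, a contradiction.

It remains to check feasibility. In stage $i$, reject exactly when $X$ is the one surviving point of $B_{i,1-b_i}$. This meets every request. Under any $\theta\in\Theta_0$, a false rejection is possible only at the first $i$ with $\theta_i\ne b_i$, and has probability $1/(hD)$.
\end{proof}

\subsection{Continuous Models}

Suppose $\Theta$ is split into $N$ cells, and that within a cell the laws of $X$ differ by at most $\epsilon$ in total variation. Let $H^+$ denote the union of the cells that intersect $H$.

\begin{corollary}
Given such cells and Assumption~\ref{ass}(i),(ii), there is an online procedure with FWER at most $\alpha+\epsilon$ that meets every list which is $\alpha/\Gamma(N,\alpha)$-feasible when each $H_j$ is replaced by $H_j^+$.
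\end{corollary}
\begin{proof}
Let $\Theta_0$ contain one representative of each cell, and apply Theorem~\ref{thm_main} to the nulls $H_j^+\cap\Theta_0$. If $\theta$ has representative $\bar\theta$, a false rejection under $\theta$ implies $U<\sup_ty^t_{\bar\theta}(X)$, where $t$ ranges over the served requests. This event has probability at most $\alpha$ under $\bar\theta$, and hence at most $\alpha+\epsilon$ under $\theta$.
\end{proof}

For example, let $\Theta$ lie in the unit ball of $\mathbb R^d$, and let $X$ consist of $n$ independent samples whose law is $B$-Lipschitz in $\theta$ in total variation. Then $(1+4nB/\epsilon)^d$ cells suffice. If the nulls come from a known menu of $M$ half-spaces or hyperplanes, we may split each cell into at most $(2M+1)^d$ parts so that $H^+=H$. In both cases $\Gamma$ is at most $d$ times logarithmic factors, however many requests are made.

\subsection{mFDR and FDR}

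For these measures we compare with offline procedures that control the error at every time. We do not let them dilute their errors with rejections for which no power was requested. Their denominators therefore count only rejections with $\theta\in H_j\cup K_j$. When $K_j=\Theta\setminus H_j$, this is the usual definition.

\begin{theorem}
Assume that $|\Theta|=N<\infty$, that Assumption~\ref{ass}(i) holds, and that the number of requests is at most a known $m$. Let all requested powers be at least $1-\beta\ge1/2$, and let $1/2\le\eta\le1$. Put
\[
N'=N(1+\lceil\log_2m\rceil),\qquad \alpha^*=\frac{\alpha}{64\log(2N')\log(8/\alpha)} .
\]
(a) There is an online procedure with $mFDR_\eta\le\alpha$ at every fixed time. It meets every list that some offline procedure meets with $mFDR_\eta\le\alpha^*$ at every fixed time, in the sense above.

\noindent(b) There is an online procedure with $FDR\le\alpha+2\beta$ at every fixed time. It meets every list that some offline procedure meets with $FDR\le\alpha^*$ at every fixed time, in the sense above.
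\label{thm_fdr}
\end{theorem}

The proof, given in the appendix, keeps an account for each $\theta$ and each order of magnitude of the number of promised discoveries.

\section{The Quality Preserving Database (QPD)}
\label{sec_qpd}

We now let the database grow. It holds independent samples from $P_\theta$, each costing one unit. As in~\cite{ar}, users may pay in currency, so fees need not be integers.

For a finite set $S$ of requests, let $L_S(n)$ be the infimum of the levels at which $S$ is feasible with $n$ samples. This extends the level-sample function of~\cite{ar} from a request to a consortium. Let $n(S)$ be the smallest $n\ge1$ with which $S$ is $\alpha$-feasible. It is the cost of the best private database for $S$, even when the consortium keeps the whole error allowance for itself.

\subsection{Formal Definition}

For $p=0,1,2,\ldots$ put
\[
s_p=\exp(\sqrt p),\qquad n_p=\lfloor s_p\rfloor,\qquad g_p=s_{p+1}-s_p,\qquad \alpha_p=\frac{\alpha}{(p+1)(p+2)} .
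\]
We will use $\sum_p\alpha_p=\alpha$, $s_{p+1}\le3s_p$ and $s_{p+1}/s_p\to1$.

\begin{definition}
The {\em hedged QPD} starts with one sample and works in periods. Period $p$ runs a fresh copy of Hedged Alpha Spending, at level $\alpha_p$, on the first $n_p$ samples. A request whose update raises the potential from $\Phi$ to $\Phi'$ pays
\[
g_p\big(\min(\Phi',2)-\Phi\big).
\]
If $\Phi'\le2$ the request is served. Otherwise the period ends, and the request is presented to the next one. Among the hedged updates, one with the largest potential is used.
\label{def_qpd}
\end{definition}

The last rule is well defined by Lemma~\ref{lem_max}, and is needed only for fairness. Call one request {\em easier} than another if every family covering the second also covers the first, at every sample size. This holds when it has a smaller null, fewer alternatives or a lower power. Our notion of fairness uses this order, whereas~\cite{ar} also compares unrelated tests through their level-sample functions. Let $\cost(S)$ be the total paid by the requests in $S$.

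\subsection{The Cost to a Consortium}

\begin{theorem}
Given Assumption~\ref{ass}, let $\alpha\le1/16$, and suppose every request has $\pi_j\ge1/2$ and $n(\{j\})<\infty$. The hedged QPD has the following properties.

\noindent(a) It meets every request of an infinite list and controls the FWER at level $\alpha$. Its fees pay for all samples after the first.

\noindent(b) For an absolute constant $C$ and every finite set $S$ of requests, wherever they occur in the list,
\[
\cost(S)\le\sum_{p\ge0}g_p\min\Big(1,\frac{2\Gamma(N,\alpha_p)L_S(n_p)}{\alpha_p}\Big)
\le C\,n(S)\Big(1+\frac{\log\log(16N\,n(S))}{\log(1/\alpha)}\Big).
\]

\noindent(c) At any point in the list, an easier request costs no more than a harder one.
\label{thm_qpd}
\end{theorem}
\begin{proof}
We begin with (b). Fix $p$ and put $\kappa=\Gamma(N,\alpha_p)L_S(n_p)/(2\alpha_p)$. The fees of the period total at most $g_p$, so we may assume $\kappa<1/4$. Let $t$ be the last member of $S$ presented in the period. By Proposition~\ref{prop_subset}, the increments of potential due to $S$ sum to at most $\kappa\Phi_t$. In particular $\Phi_t-\Phi_{t-1}\le\Phi_t/4$. Since $\Phi_{t-1}\le2$, we get $\Phi_t\le4$. Thus $S$ pays at most $4\kappa g_p$ in this period, which proves the first inequality.

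For the second, write $n=n(S)$. Run the consortium's own procedure on $r$ independent batches of $n$ samples, with $r$ odd, and decide each hypothesis by majority. A majority vote does not reduce a power of at least $1/2$. A false rejection requires an error in more than half the batches, which has probability at most $2^r\alpha^{r/2}\le\alpha^{r/4}$. If $x=s_p/n\ge1$, it follows that $L_S(n_p)\le\alpha^{(x-2)/4}$. We also have
\[
\frac{2\Gamma(N,\alpha_p)}{\alpha_p}\le\frac{16\log(2N)(p+2)^4}{\alpha^2},\qquad p+2=\log^2(xn)+2\le(2+\log n)^2x^2 .
\]
Consequently
\begin{equation}
\frac{2\Gamma(N,\alpha_p)L_S(n_p)}{\alpha_p}\le16\log(2N)(2+\log n)^8x^8\alpha^{x/4-5/2}\le\alpha^{x/8}\le e^{-x/3}
\label{eq_decay}
\end{equation}
once $x\ge x_0=C_0\big(1+\log\log(16Nn)/\log(1/\alpha)\big)$, for a large absolute constant $C_0$. The periods with $s_p<x_0n$ contribute at most $3x_0n$. The others contribute at most $\int_0^\infty e^{-s/(9n)}ds=9n$.

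For (a), a request that ends a period is the first request of the next one. By~(\ref{eq_decay}) for $S=\{j\}$ and Theorem~\ref{thm_main}, it is met after finitely many periods. The division into periods does not depend on the data, so the FWER is at most $\sum_p\alpha_p$. A completed period collects exactly $g_p$. Hence $s_p-1\ge n_p-1$ has been collected when period $p$ opens.

For (c), Lemma~\ref{lem_max} shows that the easier request reaches no larger a potential, so it pays no more in the current period. If it ends the period, the harder request would too. Both would then enter the next period in the same state, and the argument repeats.
\end{proof}

Taking $S$ to be a single request gives the stability property of~\cite{ar}: its cost is bounded whenever it arrives. No rate of decay of its level-sample function has to be configured in advance. Taking $S$ to be all requests so far compares the size of the database with the offline optimum. The next theorem, proved in the appendix, shows that the dependence on $N$ has the right order.

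\begin{theorem}
For every $n\ge1$ there is a finite model with $\log\log N=O(n)$, and a family of lists requesting power $0.9$, with two properties. Each list is $0.05$-feasible with one sample. Every online procedure that meets these lists with FWER at most $0.05$ uses more than $n$ samples with probability greater than $1/4$, for some list and some $\theta$. This holds even if the procedure consults the data when deciding to buy samples.
\label{thm_sample_lower}
\end{theorem}

\subsection{Correlated z-Tests}

For z-tests the same fee schedule gives a sharp constant, and no finiteness assumption is needed. Let each sample be a Gaussian sequence with unrestricted unknown means $\mu_j$, and known covariance $\Sigma$ with variances $\sigma_j^2>0$. Request $j$ tests $\mu_j\le0$ and asks for power $1-\beta$ when $\mu_j\ge1$. Different effect sizes are accommodated by rescaling the coordinates. For $G\sim\mathcal N(0,\Sigma)$, define the Gaussian width and the largest standard deviation of $S$ by
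\[
w=E\max_{j\in S}G_j,\qquad\sigma=\max_{j\in S}\sigma_j .
\]

In period $p$, reject $H_j$ when the sample mean exceeds $1-z_\beta\sigma_j/\sqrt{n_p}$, where $z_\beta$ is the upper $\beta$ quantile of the standard normal law. Let $B_j$ be the event $\{G_j>\sqrt{n_p}-z_\beta\sigma_j\}$. Use the periods and fees of Definition~\ref{def_qpd} with the potential
\[
\Phi=1+P\Big(\bigcup_jB_j\Big)\Big/\alpha_p ,
\]
where the union is over the requests presented so far in the period. This is the usual calibration by the joint null law~\cite{wy}. Our interest is in the resulting costs.

\begin{theorem}
Fix $\alpha,\beta\in(0,1/2)$, and assume that the list does not depend on the data. This QPD meets all requests with FWER at most $\alpha$. Along any sequence of finite sets $S$ with $w\to\infty$ and $\sigma^2\log\log w=o(w^2)$,
\[
\cost(S)\le(1+o(1))\,w^2\le(1+o(1))\,n(S).
\]
\label{thm_gauss}
\end{theorem}

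The proof is in the appendix. Thus a consortium of this kind can save only a vanishing fraction of its payment by leaving, whatever procedure it would use on its own.

\section{Conclusions}

When users request power, online and offline testing can be compared test by test. For null hypotheses drawn from $N$ parameter values, the worst-case price of not knowing future requests is a factor of order $\log N\log(1/\alpha)$ in the FWER. At a fixed level and for powers of at least $1/2$, the price in samples is at most doubly logarithmic, and order $\log\log N$ can be necessary. The potential that proves these bounds also divides the cost of a database among its users.

Several limitations remain. Requests may not be chosen in response to earlier answers. The general update solves an optimization problem over the sample space and all $N$ null values, and we make no claim of computational efficiency. Our lower bounds concern the FWER only, and we do not know whether the term $2\beta$ in the FDR guarantee is necessary.

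\section{Appendix}

\subsection{Existence of Hedged Updates}

Here $Qf$ denotes the integral of $f$ with respect to $Q$. We use three standard facts. A closed, bounded, convex subset of $L^2(\nu)$ is weakly sequentially compact. A continuous convex function on it is weakly lower semicontinuous. For $Q\ll\nu$, the map $f\mapsto Qf$ is weakly continuous on $[0,1]$-valued functions.

\begin{lemma}
For $i$ in a finite set, let $Q_i\ll\nu$ be probability measures, let $y_i$ be $[\delta,1]$-valued functions, and let $c_i,k_i>0$. Let $a,\delta>0$. Let $\mathcal C$ be a nonempty convex set of pairs $(z,r)$ of families of $[0,1]$-valued functions. Assume that $\mathcal C$ is closed in $L^2(\nu)$ and that increasing $z$ preserves membership. Then there is $(y',r')\in\mathcal C$ with $y'\ge y$ such that, for
\[
\Delta_i=Q_i(y_i'-y_i)+Q_ir_i'/k_i,\qquad c_i'=c_ie^{a\Delta_i},
\]
every $(z,r)\in\mathcal C$ satisfies
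\begin{equation}
\sum_i(c_i'-c_i)\le a\sum_ic_i'\,Q_i\Big[z_i\log\frac{y_i'}{y_i}+\frac{2r_i}{k_i}\Big].
\label{eq_general}
\end{equation}
\label{lem_exist}
\end{lemma}
\begin{proof}
For $b$ in the box $\prod_i[c_i,c_ie^{a(1+1/k_i)}]$, define on $\mathcal C$
\[
F_b(z,r)=\sum_ib_i\,Q_i\Big[z_i\log\frac{z_i}{y_i}-z_i+y_i+\frac{r_i+r_i^2/2}{k_i}\Big].
\]
This function is convex and continuous, so it attains its minimum. Replacing $z$ by $\max(z,y)$ stays in $\mathcal C$ and does not increase $F_b$. We may therefore take a minimizer $(y',r')$ with $y'\ge y$. By strict convexity of the integrand, $(y_i',r_i')$ is unique up to $Q_i$-null sets. Hence $\Delta_i=\Delta_i(b)\in[0,1+1/k_i]$ is well defined.

The map $b\mapsto\Delta(b)$ is continuous. Indeed, if $b^l\to b$, then $F_{b^l}\to F_b$ uniformly on $\mathcal C$. Every subsequence of the corresponding minimizers has a weakly convergent subsequence. Its limit minimizes $F_b$ by lower semicontinuity, and along it $\Delta(b^l)\to\Delta(b)$. By Brouwer's theorem there is a $b$ with $b_i=c_ie^{a\Delta_i(b)}$ for all $i$. Fix this $b$, so that $b=c'$.

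Differentiate $F_b$ at $(y',r')$ along the segment toward $(z,r)$. Since $y'\ge\delta$, we may differentiate under the integral, and obtain
\[
\sum_ic_i'\,Q_i\Big[(z_i-y_i')\log\frac{y_i'}{y_i}+\frac{(r_i-r_i')(1+r_i')}{k_i}\Big]\ge0 .
\]
Now $y'\log(y'/y)\ge y'-y$, $r'(1+r')\ge r'$ and $r(1+r')\le2r$. Therefore
\[
\sum_ic_i'\Delta_i\le\sum_ic_i'\,Q_i\Big[z_i\log\frac{y_i'}{y_i}+\frac{2r_i}{k_i}\Big].
\]
The lemma follows because $c_i'-c_i=c_i'(1-e^{-a\Delta_i})\le ac_i'\Delta_i$.
\end{proof}

\begin{lemma}
Among the hedged updates of a state for a request, there is one with the largest potential. This largest potential is no greater for an easier request.
\label{lem_max}
\end{lemma}
\begin{proof}
Take a maximizing sequence, and a weak limit $y'$ of a subsequence. The conditions $y\le y'\le1$ and covering define a closed convex set, so $y'$ satisfies them. The weights and the potential converge. For each $z$, the expectation in~(\ref{eq_hedge}) is concave and continuous in $y'$, hence weakly upper semicontinuous. So~(\ref{eq_hedge}) holds in the limit.

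Next let $y'$ be a hedged update of $y$ for the easier request, and $y''$ a hedged update of $y'$ for the harder one. Any $z$ covering the harder request covers both. Add the two instances of~(\ref{eq_hedge}) and use $c_\theta(y')\le c_\theta(y'')$. This shows that $y''$ is a hedged update of $y$ for the harder request, and $\Phi(y'')\ge\Phi(y')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_fdr}}

Set $\chi=0$ and $\psi(v)=v$ for part (a). Set $\chi=1$ and $\psi(v)=\min(1,v)$ for part (b). Put $\alpha'=\alpha/4$, $\delta=\alpha'/2$ and $a=2\log(2N')/\alpha'$.

\medskip\noindent{\em The procedure.}
Let $f_\theta(t)$ be the number of $j\le t$ with $\theta\in K_j$. There are $N'$ accounts $i=(\theta,k)$, with $\theta\in\Theta$ and $k\in\{1,2,4,\ldots,2^{\lceil\log_2m\rceil}\}$. For such an account let $Q_i=P_\theta$ and $k_i=k$. Request $j$ is {\em charged} to $i$ if $\theta\in H_j$ and $f_\theta(j)\le k$. Let $V_i$ count the rejections among the requests charged to $i$.

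Let $\mathcal C_j$ be the set of pairs $(z,r)$ for which the test
\[
\phi=\min\Big(1,\ \min_{i:\ j\text{ is charged to }i}(\chi z_i+r_i)\Big)
\]
has the power required by request $j$. This set satisfies the conditions of Lemma~\ref{lem_exist}. Start with $y_i\equiv\delta$ and $c_i=1/N'$. At request $j$, use the lemma to obtain $(y^j,r^j)$ and new weights, and call the sum of these weights $\Phi_j$. Halt if $\Phi_j>2$. Otherwise reject when $U<\phi(X)$, with $\phi$ formed from $(y^j,r^j)$.

\medskip\noindent{\em Error control.}
After the last served request every weight is at most $2$. Writing $y$ for the state at that time, we have
\[
Q_iy_i+\sum_jQ_ir_i^j/k_i\le\delta+\log(2N')/a=\alpha',
\]
where the sum is over served requests. On the event $U\ge\chi y_i(X)$, a rejection of a request $j$ charged to $i$ places $U$ in an interval of length $r_i^j(X)$. Hence, in both cases,
\[
E_\theta\,\psi(V_i/k)\le\alpha'\quad\mbox{for }i=(\theta,k).
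\]

Fix $\theta$ and a time $t$. We may assume that request $t$ was served, since nothing changes after halting. Let $f=f_\theta(t)$, and take the smallest power of two $k\ge\max(f,1)$. Then $k\le\max(1,2f)$, and $V(t)\le V_i$ for $i=(\theta,k)$. In case (a), $E_\theta R(t)+\eta\ge(f+1)/2\ge k/4$, so $mFDR_\eta\le4\alpha'=\alpha$.

In case (b), if $f=0$ then $k=1$ and the false discovery proportion is at most $\psi(V_i)$. If $f\ge1$, Markov's inequality shows that at least half of these $f$ hypotheses are rejected, except with probability at most $2\beta$. In that case $R(t)\ge k/4$, and the proportion is at most $4\psi(V_i/k)$. Thus $FDR\le\alpha+2\beta$.

\medskip\noindent{\em The procedure does not halt.}
Consider an offline procedure as in the statement, and mark its variables with a star. For $i=(\theta,k)$, let $t$ be the last time with $f_\theta(t)\le k$. At that time it has $V_i^*$ false rejections and at most $V_i^*+k$ counted rejections. In case (a) this gives $E_\theta V_i^*\le\alpha^*(E_\theta V_i^*+k+1)$. In case (b) it gives $E_\theta[V_i^*/(V_i^*+k)]\le\alpha^*$. Either way,
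\[
E_\theta\,\psi(V_i^*/k)\le4\alpha^* .
\]

Define $\rho_i^j=0$ when $j$ is not charged to $i$. The remaining functions are
\[
\begin{array}{lll}
\mbox{(a)}& z_i=0,&\rho_i^j(x)=P(R_j^*=1\mid X=x),\\
\mbox{(b)}& z_i(x)=P(V_i^*\ge k\mid X=x),&\rho_i^j(x)=P(R_j^*=1,\ V_i^*<k\mid X=x).
\end{array}
\]
Then $(z,\rho^j)\in\mathcal C_j$ for every $j$, and $Q_iz_i+\sum_jQ_i\rho_i^j/k=E_\theta\psi(V_i^*/k)$. Sum~(\ref{eq_general}) over $j\le t$ as in Proposition~\ref{prop_subset}. Since $\log(1/\delta)=\log(8/\alpha)>2$,
\[
\Phi_t-1\le a\log(1/\delta)\cdot4\alpha^*\,\Phi_t=\Phi_t/2 .
\]
So $\Phi_t\le2$ at every time.\qed

\subsection{Proof of Theorem~\ref{thm_sample_lower}}

\noindent{\em The model.}
Choose a prime $q$ with $10n^2\le q\le20n^2$, and let $h=20^n/4$. A null value $\theta=(\theta_1,\ldots,\theta_h)$ is a tuple of polynomials of degree less than $n$ over $\mathbb F_q$. Thus $N=q^{nh}$ and $\log\log N=O(n)$.

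A sample has $h$ independent coordinates. Under $\theta$, coordinate $i$ is blank with probability $19/20$. Otherwise it equals $(u,\theta_i(u))$, with $u$ uniform on $\mathbb F_q$. The alternative $(\theta,i)$ has the same law, except that coordinate $i$ is uniform on $\mathbb F_q^2$ and is never blank.

There is one list for each $b\in\Theta_0$. Its $i$'th request, for $i\le h$, asks for power $0.9$ with
\[
H_i=\{\theta\in\Theta_0:\theta_l=b_l\mbox{ for }l<i\},\qquad K_i=\{(\theta,i):\theta\in\Theta_0\}.
\]

\medskip\noindent{\em One sample suffices offline.}
Reject $H_i$ when coordinate $i$ is neither blank nor on the graph of $b_i$. The power is $1-1/q\ge0.9$. Under $\theta\in\Theta_0$, a false rejection can occur only at the first $i$ with $\theta_i\ne b_i$. It requires that coordinate not to be blank, so the FWER is at most $1/20$.

\medskip\noindent{\em The online bound.}
Suppose an online procedure meets all these lists, and uses at most $n$ samples with probability at least $3/4$ under every list and parameter value. Draw $b$ uniformly and present its list. Let $P$ be the joint law when the parameter is $b$, and $P_i$ the joint law when it is $(b,i)$.

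Let $D_i$ be the event that $H_i$ is rejected while at most $n$ samples have been used. It is determined by the first $n$ samples, the randomization, and $b_1,\ldots,b_{i-1}$. By assumption $P_i(D_i)\ge0.9-0.25=0.65$.

Let $F_i$ be the event that, in the first $n$ samples, coordinate $i$ is the only coordinate that is never blank, and its $n$ values of $u$ are distinct. These events are disjoint, and
\[
P_i(F_i^c)\le h\,20^{-n}+\frac{n^2}{2q}\le0.3 .
\]
The values of a uniform polynomial of degree less than $n$ at $n$ distinct points are independent and uniform. Moreover, the definition of $D_i\cap F_i$ does not involve $b_i$. Averaging over $b_i$ therefore gives
\[
P(D_i\cap F_i)=20^{-n}P_i(D_i\cap F_i)\ge0.35\cdot20^{-n}.
\]
Under $P$ all the nulls are true, so a false rejection has probability at least $0.35\,h\,20^{-n}>0.05$. For some $b$ the FWER exceeds $0.05$.\qed

\subsection{Proof of Theorem~\ref{thm_gauss}}

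Each test has the required power. Identify $G_j$ with $\sqrt{n_p}(\bar X_j-\mu_j)$, where $\bar X_j$ is the sample mean. A false rejection of $H_j$ then implies $B_j$. So the FWER is at most $\alpha_p$ in period $p$, and at most $\alpha$ overall. For fixed $j$ we have $P(B_j)/\alpha_p\to0$ as $p\to\infty$, so every request is served.

We use Gaussian concentration~\cite[Theorem~5.8]{blm}: for $u\ge0$, each of the events $\max_{j\in S}G_j\ge w+u$ and $\max_{j\in S}G_j\le w-u$ has probability at most $\exp(-u^2/(2\sigma^2))$. Fix $0<\epsilon<1$.

\medskip\noindent{\em The cost.}
The parts of the union added by members of $S$ are disjoint subsets of $\bigcup_{j\in S}B_j$. Hence $S$ pays at most $g_p\min\big(1,P(\bigcup_{j\in S}B_j)/\alpha_p\big)$ in period $p$. The periods with $s_p<(1+\epsilon)^2w^2$ contribute at most $(1+o(1))(1+\epsilon)^2w^2$.

Let $\epsilon'=\epsilon/(2+2\epsilon)$. Far enough along the sequence, all the other periods satisfy $\sqrt{n_p}-z_\beta\sigma-w\ge\epsilon'\sqrt{s_p}$. Also $1/\alpha_p=O(\log^4s_p)$, and $\sigma^2\log\log s=o(s)$ uniformly for $s\ge w^2$. Therefore
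\[
P\Big(\bigcup_{j\in S}B_j\Big)\Big/\alpha_p\le\exp\Big(-\frac{\epsilon'^2s_p}{4\sigma^2}\Big).
\]
Since $s_{p+1}\le3s_p$, these periods contribute at most $12\sigma^2/\epsilon'^2=o(w^2)$.

\medskip\noindent{\em The private database.}
Suppose that, along a subsequence, $S$ is $\alpha$-feasible with $n=\lfloor(1-\epsilon)^2w^2\rfloor$ samples. Choose $\zeta>0$ and $M$ so that $\gamma=M/\sqrt{1+M^2}$ satisfies $1+2\zeta<\gamma/(1-\epsilon)$. Draw $\mu$ from the Gaussian law with all means $1+\zeta$ and covariance $M^2\Sigma/n$. Put $\hat\mu_j=1+\zeta+\gamma^2(\bar X_j-1-\zeta)$. A covariance calculation gives
\[
\mu=\hat\mu-\gamma G'/\sqrt n,
\]
where $G'\sim\mathcal N(0,\Sigma)$ is independent of the data and of the randomization.

Both $\mu_j$ and $\hat\mu_j$ have mean $1+\zeta$ and standard deviation at most $M\sigma/\sqrt n=o(1)$. The power requirement thus gives, uniformly in $j\in S$,
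\[
P(R_j=1,\ \hat\mu_j\le1+2\zeta)\ge1-\beta-o(1).
\]
By independence, the same bound holds for the index $J\in S$ that maximizes $G_j'$. By concentration, $G_J'/w\to1$ in probability. So with probability at least $1-\beta-o(1)$, the hypothesis $H_J$ is rejected and
\[
\mu_J\le1+2\zeta-\frac{\gamma}{1-\epsilon}+o(1)<0 .
\]
The FWER averaged over $\mu$ is then at least $1-\beta-o(1)>\alpha$, a contradiction. Hence $n(S)\ge(1-\epsilon)^2w^2$ eventually. Letting $\epsilon\to0$ in both parts completes the proof.\qed

\end{document}
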